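# Certifying $k$-means lower bounds from $\sqrt k$ sampled points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-and-solve methods give lower bounds on the optimal $k$-means value that hold with high confidence for every dataset. We ask how few sampled points such a bound needs, and we show that the answer has order $\sqrt k$. For mixtures of $k$ spherical Gaussians in dimension $d\gg\log k$, the closest pair among $O(\sqrt k)$ points gives a nearly sharp bound, at the optimal rate. For an arbitrary dataset, $O(\sqrt k)$ points and an untrusted hint certify half of the Peng–Wei semidefinite value and a constant fraction of the $k$-means value, up to an additive error of optimal order. For a Gaussian in dimension $d\asymp\log k$, we determine exactly which fraction of the $k$-means value can be certified from $O(\sqrt k)$ points. Exceeding it takes polynomially more.

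## 1 Introduction

Heuristics for $k$-means clustering return a partition, and hence an upper bound on the optimal value. To judge that partition, one also needs a lower bound. The Peng–Wei semidefinite program (SDP) [17] supplies one, but it is slow on large datasets. Mixon and Villar [15] and Clum, Mixon, Villar and Xie [7] therefore solve it on random subsets of the data, called *sketches*.

The guarantees in [7] have two parts. First, the bound is *valid* with high probability on every dataset. Second, it is nearly *sharp* on a model, namely, mixtures of $k$ spherical Gaussians in dimension $d\gg k$. For the second part, the sketches contain more than $d^2$ points in total. This raises a question: **how few sampled points can support a bound that is valid on all data and sharp on a given model?**

There are two reasons to expect an answer close to $k$. A sketch with at most $k$ points has $k$-means value zero, so clustering it reveals nothing. Also, testing whether a dataset has $k$-means value zero amounts to testing support size, which takes order $k/\log k$ samples [18, 19, 20].

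We show that the answer has order $\sqrt k$. If a dataset has a good $k$-clustering, then a sketch of this size is likely to contain two points from the same cluster, and these will be close. The absence of close pairs therefore rules out every good clustering at once. This paper works out how much that observation can certify.

### 1.1 Summary of contributions

Write $s$ for the total number of sampled points, and fix the confidence level.

- **Gaussian mixtures.** The smallest pairwise distance in the sketch gives a bound that is valid for all data. On the model of [7], its relative error is $O(\sqrt k/s+\sqrt{\log k/d})$ for $s\le k$. So $d\gg k$ relaxes to $d\gg\log k$, and $O(\sqrt k)$ points suffice. This rate is optimal for $s\le k^{1-\delta}$. (See Section 3.)

- **Arbitrary data.** We give a bound that uses a *hint*, and which is valid whatever hint is supplied. Every dataset has a hint that certifies half of its full SDP value, a constant fraction of its $k$-means value, and almost half of its $K$-means value for $K\gg k$. The additive error is $O(\sqrt k/s)$ times the squared diameter. (See Section 4.)

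- **An exact threshold.** For a standard Gaussian with $k^{-2/d}\to D$, the fraction of the $k$-means value that $O(\sqrt k)$ points can certify is $1/(1+\sqrt{1-D})$. Consequently, the factor $1/2$ for the $K$-means value is optimal. (See Section 5.)

### 1.2 Related work

The closest work is [15, 7], from which we take the form of our guarantees. Minimax rates for learning centers and for estimating the optimal cost are studied in [21]. Estimation asks for accuracy on all inputs, so it is subject to the $k/\log k$ barrier for support size [18, 20]; see [19] for the optimal tester. We ask for validity on all inputs but for sharpness on only some, and this permits the nearly quadratic saving.

Counting collisions is a classical way to test uniformity with a number of samples proportional to the square root of the domain size [9, 16]. Near-duplicates are used heuristically in [1] to gauge the support of a generative model. Testing and learning with an untrusted helper are studied in [6, 10, 11]. In our setting the domain is arbitrarily large, exact collisions need not occur, and the sample size depends on neither $n$ nor $d$.

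Our hints are dual solutions of a quadratically regularized transport problem, as in [5]. To compare their value with the $k$-means value, we use the radii and greedy selection of Mettu and Plaxton [14] and the Lagrangian rounding of Jain and Vazirani [12]. These tools were combined to estimate the $k$-median value in [4], and the same radii solve the dual of the $k$-means linear program in [2]. Our impossibility results use the second moment method, which [3] applied to Gaussian mixtures with many more samples than clusters.

### 1.3 Roadmap

Section 2 defines certificates. Sections 3, 4 and 5 present the three contributions in order, and Section 6 lists what remains open. The longer proofs are in Sections 7 and 8.

## 2 Preliminaries and notation

Throughout, $k\ge2$, $\epsilon\in(0,1)$, and $t_+:=\max\{t,0\}$. For a distribution $\mu$ on $\mathbb R^d$ with finite second moment, put
$$\operatorname{IP}(\mu,k):=\min_{|C|\le k}\ \mathbb E_{x\sim\mu}\operatorname{dist}(x,C)^2 .$$
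We identify a dataset $X=\{x_i\}_{i\in[n]}$, where $n\ge k$ and repeats are allowed, with its empirical distribution. Then $\operatorname{IP}(X,k)$ is the normalized $k$-means value. With $(D_X)_{ij}:=\|x_i-x_j\|^2$, the normalized Peng–Wei value is
$$\operatorname{SDP}(X,k):=\min\Big\{\tfrac1{2n}\operatorname{tr}(D_XZ):\ Z1=1,\ \operatorname{tr}Z=k,\ Z\ge0,\ Z\succeq0\Big\}.$$
For $j\ge2$ points with centroid $\bar y$, we write
$$\operatorname{var}(y_1,\dots,y_j):=\frac1{j-1}\sum_{i\in[j]}\|y_i-\bar y\|^2 .$$
Thus $\operatorname{var}(x,y)=\frac12\|x-y\|^2$. For independent draws from a cluster, the expectation of this quantity is the mean squared distance to the cluster's centroid.

A *sketch* consists of $s\ge2$ independent draws $y_1,\dots,y_s$ from the data. An *$(s,\epsilon)$-certificate* is a possibly randomized function $B$ of the sketch such that
$$\mathbb P\{B\le\operatorname{IP}(X,k)\}\ge1-\epsilon\qquad\text{for every dataset }X\text{ in }\mathbb R^d .$$
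For example, the Markov bound of [7] is a certificate when its points are drawn with replacement.

**Lemma 1.** *An $(s,\epsilon)$-certificate satisfies $\mathbb P\{B\le\operatorname{IP}(\mu,k)\}\ge1-\epsilon$ on every distribution $\mu$ with finite second moment.*

*Proof.* Let $X$ consist of $n$ independent draws from $\mu$. The law of a sketch of $X$, averaged over $X$, is within $s^2/n$ of $\mu^{\otimes s}$ in total variation. For $t>0$, the law of large numbers gives $\operatorname{IP}(X,k)\le\operatorname{IP}(\mu,k)+t$ with probability tending to $1$. Send $n\to\infty$ and then $t\to0$. ∎

Let $\gamma:=\mathsf N(0,I_d)$. We will use Shannon's rate–distortion theorem for this distribution.

**Proposition 2** (see Chapter 10 in [8]). *It holds that $\operatorname{IP}(\gamma,k)\ge dk^{-2/d}$. If $k\to\infty$ and $k^{-2/d}\to D\in(0,1)$, then $\operatorname{IP}(\gamma,k)=(D+o(1))d$.*

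## 3 The closest-pair certificate

All of our certificates rest on the following weighted birthday paradox, which allows clusters of any sizes. For $T\subseteq[s]$, write $y_T:=\{y_i\}_{i\in T}$.

**Lemma 3.** *Let $f$ be a symmetric $[0,1]$-valued function of $j\ge2$ points. Partition a dataset into at most $k$ clusters with masses $\pi_a$, and let $g_a$ be the expectation of $f$ at $j$ independent draws from cluster $a$. Put*
$$G:=\sum_a\pi_ag_a,\qquad U:=\sum_{|T|=j}f(y_T)^j .$$
*Then for every $L>0$, with probability $\ge1-2e^{-L}$,*
$$\frac{(sG)^j}{j!\,(k+3s)^{j-1}}<\big(\sqrt U+\sqrt{2L}\big)^2 .$$

*Proof.* We may assume $G>0$. First let the sketch size be Poisson with mean $s$. Assign each draw from cluster $a$ at random to one of $t_a:=\lceil s\pi_a\rceil$ batches. The batch sizes are independent Poisson variables with means $z_a:=s\pi_a/t_a\le1$.

For each batch, record $f^j$ at its first $j$ points, or zero if it has fewer. The records are independent, lie in $[0,1]$, and sum to at most $U$. By Jensen's inequality, their total mean $M$ satisfies
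$$M\ge\sum_at_ae^{-z_a}\frac{z_a^j}{j!}g_a^j\ge\sum_a\frac{(s\pi_ag_a)^j}{j!\,(1+3s\pi_a)^{j-1}}\ge\frac{(sG)^j}{j!\,(k+3s)^{j-1}} .$$
The second step uses $t_ae^{z_a}\le t_a(1+2z_a)\le1+3s\pi_a$, and the third is Hölder's inequality.

Chernoff's bound gives $\mathbb P\{U\le M-\sqrt{2LM}\}\le e^{-L}$. Adding points cannot decrease $U$, and a Poisson variable with integer mean $s$ is at most $s$ with probability $\ge\frac12$. So for exactly $s$ draws, this event has probability at most $2e^{-L}$. Outside it, $\sqrt M<\sqrt U+\sqrt{2L}$. ∎

> **Algorithm 1: Closest-pair $k$-means lower bound**
>
> **Data:** Sample access to $X$, number of clusters $k$, sketch size $s$, error rate $\epsilon$
>
> 1. Draw $y_1,\dots,y_s$ and put $\eta:=\frac2s\sqrt{(k+3s)\log(2/\epsilon)}$.
> 2. Output $B_P:=\frac12(1-\eta)_+\min_{i\ne l}\|y_i-y_l\|^2$.

When $s=O(\sqrt k)$, this takes $O(kd)$ operations, which is the cost of assigning one point to its nearest center.

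**Theorem 4** (Performance guarantee for Algorithm 1).

*(a) $B_P$ is an $(s,\epsilon)$-certificate.*

*(b) Let $X$ consist of $n$ independent draws from a mixture of $k$ Gaussians with identity covariance and arbitrary means and weights. With probability $\ge1-\frac1s-\frac{s^2}n-e^{-n/(16d)}$ over $X$ and the sketch,*
$$B_P\ge(1-\eta)_+\cdot\frac{d-\sqrt{12d\log s}}{d+1}\cdot\operatorname{IP}(X,k).$$

*(c) Fix $\delta\in(0,\frac12]$, and let $k\to\infty$ with $\sqrt k\le s\le k^{1-\delta}$ and $d\ge16\delta^{-1}\log k$. When run on $\gamma$, every $(s,\epsilon)$-certificate satisfies*
$$B\le\bigg(1-\max\bigg\{\frac{\sqrt k}{6s},\sqrt{\frac{\delta\log k}{4d}}\bigg\}\bigg)\operatorname{IP}(\gamma,k)$$
*with probability $\ge\frac89-2\epsilon-o(1)$.*

Since $\gamma$ is a mixture whose means coincide, (c) shows that both error terms in (b) have the optimal order. We prove (c) in Section 8.

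*Proof of Theorem 4(a).* Assume $\eta<1$, since otherwise $B_P=0$. Apply Lemma 3 to an optimal clustering, with $j=2$, $L=\log(2/\epsilon)$, and $f$ the indicator of
$$\operatorname{var}(x,y)\le\operatorname{IP}(X,k)/(1-\eta).$$
Markov's inequality gives $G\ge\eta$. If $B_P>\operatorname{IP}(X,k)$, then $U=0$, and the conclusion of the lemma reads $G<\eta$. Hence this happens with probability at most $\epsilon$. ∎

*Proof of Theorem 4(b).* A chi-squared variable $W$ with $m$ degrees of freedom satisfies [13, Lemma 1]
$$\mathbb P\{W\le m-2\sqrt{mt}\}\le e^{-t},\qquad\mathbb P\{W\ge m+2\sqrt{mt}+2t\}\le e^{-t}.$$
Using the Gaussian means as centers, the second bound gives $\operatorname{IP}(X,k)\le d+1$ with probability $\ge1-e^{-n/(16d)}$, as in [7].

The sampled indices are distinct with probability $\ge1-s^2/n$. Given distinct indices and their mixture labels, $(y_i-y_l)/\sqrt2$ is a shifted standard Gaussian. A shift can only decrease the Gaussian measure of a centered ball. The first bound with $t=3\log s$ and a union bound then give $\operatorname{var}(y_i,y_l)\ge d-\sqrt{12d\log s}$ for all $i\neq l$, with probability $\ge1-1/s$. ∎

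The next lemma shows that the scale $\sqrt k$ is unavoidable.

**Lemma 5.** *Suppose $\mu=(1-\tau)\mu_0+\tau\mu_1$. When run on $\mu$, every $(s,\epsilon)$-certificate satisfies*
$$\mathbb P\{B>(1-\tau)\operatorname{IP}(\mu_0,1)\}\le\epsilon+\tau^2s^2/k .$$

*Proof.* Form $\nu$ by replacing $\mu_1$ with the uniform distribution on $k-1$ independent draws from $\mu_1$. Then $\operatorname{IP}(\nu,k)\le(1-\tau)\operatorname{IP}(\mu_0,1)$. A sketch of $\nu$ can be coupled to equal a sketch of $\mu$ unless one of these $k-1$ points is selected twice. This has probability at most $\binom s2\tau^2/(k-1)\le\tau^2s^2/k$. Apply Lemma 1 to $\nu$. ∎

Take $\tau=1$. If $s=o(\sqrt k)$, then there is no dataset on which a certificate is positive with probability above $\epsilon+o(1)$.

## 4 Certificates for arbitrary data

Algorithm 1 applies the same notion of closeness everywhere, so one dense region can spoil it. We therefore let the scale vary with the location. A *hint* is any measurable function $\alpha\colon\mathbb R^d\to[-b,b]$ that is fixed before the sketch is drawn. Define
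$$h(y_1,\dots,y_j):=\Big(\frac1j\sum_{i\in[j]}\alpha(y_i)-\operatorname{var}(y_1,\dots,y_j)\Big)_+ .$$
For independent draws $x,y$ from $X$, put
$$\operatorname{val}(\alpha):=\mathbb E\alpha(x)-\sqrt{k\,\mathbb Eh(x,y)^2}.$$
We call the hint *spread* on $X$ if $\mathbb E_yh(x,y)^2\le b^2/k$ for every data point $x$.

**Lemma 6.** *Every hint satisfies $\operatorname{val}(\alpha)\le\operatorname{IP}(X,k)$.*

*Proof.* Take an optimal clustering with masses $\pi_a$, and let $g_a$ be the expectation of $h$ at $j$ independent draws from cluster $a$. Dropping the positive part gives, for every $j\ge2$,
$$\sum_a\pi_ag_a\ge\mathbb E\alpha(x)-\operatorname{IP}(X,k).\tag{1}$$
For $j=2$, we also have $\mathbb Eh(x,y)^2\ge\sum_a\pi_a^2g_a^2\ge\frac1k(\sum_a\pi_ag_a)^2$. ∎

The following algorithm is an empirical version of this bound. The main case is $j=2$, and larger $j$ is used only in Section 5.

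> **Algorithm 2: Hinted $k$-means lower bound**
>
> **Data:** Sample access to $X$, parameters $k,s,\epsilon$, tuple size $j\ge2$, hint $\alpha\colon\mathbb R^d\to[-b,b]$
>
> 1. Draw $y_1,\dots,y_s$, and put $L:=\log(3/\epsilon)$ and $H:=\sum_{|T|=j}h(y_T)^j$.
> 2. Output
> $$B_\alpha:=\frac1s\sum_{i\in[s]}\alpha(y_i)-b\sqrt{\frac{2L}s}-\frac{(j!)^{1/j}(k+3s)^{1-1/j}}{s}\Big(\sqrt H+\sqrt{2Lb^j}\Big)^{2/j}.$$

**Theorem 7** (Performance guarantee for Algorithm 2).

*(a) For every hint and every $j\ge2$, $B_\alpha$ is an $(s,\epsilon)$-certificate.*

*(b) Suppose $j=2$, $s\le k^{3/4}$, and $\alpha$ is spread on $X$. With probability $\ge0.99$,*
$$B_\alpha\ge\operatorname{val}(\alpha)-O\Big(\frac{b\sqrt{k\log(3/\epsilon)}}s\Big),$$
*where the implied constant is universal.*

*Proof.* Rescale so that $b=1$. For (a), Hoeffding's inequality bounds the first two terms of $B_\alpha$ by $\mathbb E\alpha(x)$ with probability $\ge1-\epsilon/3$. By Lemma 3 with $f=h$, the last subtracted term is at least $\sum_a\pi_ag_a$ with probability $\ge1-2\epsilon/3$. Now apply (1).

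For (b), we have $\mathbb EH=\binom s2\mathbb Eh^2$. Terms of $H$ on disjoint pairs are independent, so
$$\operatorname{Var}H\le\binom s2\Big(\mathbb Eh^4+2s\,\mathbb E_x(\mathbb E_yh^2)^2\Big)\le\Big(1+\frac{2s}k\Big)\mathbb EH\le3\,\mathbb EH .$$
By Chebyshev's inequality, with probability $\ge0.99$, we have $\sqrt H\le\sqrt{\mathbb EH}+O(1)$ and the sample mean of $\alpha$ is at least $\mathbb E\alpha-O(s^{-1/2})$. In this event,
$$B_\alpha\ge\mathbb E\alpha-\sqrt{(k+3s)\mathbb Eh^2}-O(\sqrt{kL}/s).$$
Since $k\mathbb Eh^2\le1$, replacing $k+3s$ by $k$ costs at most $3s/(2k)$. This is $O(\sqrt k/s)$ because $s\le k^{3/4}$. ∎

For separated data, a clustering already provides a good hint. Suppose $X$ has $k$ clusters of equal size, with centroids $C$ and normalized cost $V$. Suppose the clusters have radius at most $r$ and the centroids are at least $\Delta\ge4r$ apart. Take
$$t:=\tfrac12(\Delta-2r)^2-r^2,\qquad\alpha(x):=t+\min\{\operatorname{dist}(x,C)^2,r^2\},\qquad b:=t+r^2.$$
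Then $h$ vanishes across clusters, and $h(x,y)=t+\langle x-c,y-c\rangle$ within the cluster with centroid $c$. So $\alpha$ is spread, and
$$\operatorname{val}(\alpha)\ge V+t-\sqrt{t^2+r^2V}\ge\Big(1-\frac{r^2}{2t}\Big)V .$$

The main result of this section says that good hints exist with no assumption on the data. It is proved in Section 7.

**Theorem 8.** *There is a universal constant $c_0>0$ such that every dataset $X$ has a spread hint $\alpha$, with $b=\operatorname{diam}(X)^2$, that satisfies all of the following:*

*(a) $\operatorname{val}(\alpha)\ge\frac12\operatorname{SDP}(X,k)$;*

*(b) $\operatorname{val}(\alpha)\ge\frac12\operatorname{IP}(X,K)-\frac{k}{2K}\operatorname{diam}(X)^2$ for every $K\in\mathbb N$;*

*(c) $\operatorname{val}(\alpha)\ge c_0\operatorname{IP}(X,k)$.*

Thus a party who holds the data can commit to a hint, and a checker who does not trust that party can confirm these bounds by inspecting $O(\sqrt k)$ random points.

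Neither the hint nor the additive error can be removed. Consider data on the vertices of a simplex with unit edges. Each center is at distance less than $\frac12$ from at most one vertex, so $\operatorname{IP}(X,k)$ is at least a quarter of the mass outside the $k$ heaviest vertices. A single certificate achieving (c) on all datasets, up to a small additive error, would therefore test support size, which takes $\Omega(k/\log k)$ samples [19].

For the additive error, let $s\ge\sqrt k$. Spread mass $\tau=\sqrt k/(3s)$ evenly over $2k$ vertices, and put the rest on one more vertex. Then $\operatorname{IP}\ge\tau/8$, but by Lemma 5, no certificate is positive with probability above $\epsilon+\frac19$.

## 5 The exact threshold for a Gaussian

When $d\gg\log k$, Theorem 4 certifies almost the whole $k$-means value of a Gaussian. When $d\asymp\log k$, close pairs also arise by chance, and they can conceal a clustering. The following result locates the resulting threshold. It is proved in Section 8.

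**Theorem 9.** *Fix $\epsilon,\theta,D\in(0,1)$, and let $k\to\infty$ with $k^{-2/d}\to D$. Draw the sketch from $\gamma$, and put*
$$\theta^\star(D):=\frac1{1+\sqrt{1-D}} .$$

*(a) If $\theta<\theta^\star(D)$, then Algorithm 2 with $j=2$, an explicit hint and $s=O(\sqrt k)$ gives $B_\alpha\ge\theta\operatorname{IP}(\gamma,k)$ with probability $1-o(1)$. For any fixed $j\ge2$ and $\theta\le j^{-1/(j-1)}$, the same conclusion holds with tuple size $j$ and $s=O(k^{1-1/j})$.*

*(b) If $\theta>\theta^\star(D)$, then there is $\delta>0$ such that every $(s,\epsilon)$-certificate with $s\le k^{1/2+\delta}$ satisfies*
$$\mathbb P\{B\ge\theta\operatorname{IP}(\gamma,k)\}\le\epsilon+o(1).$$

Since $\theta^\star(D)\to\frac12$ as $D\to0$, the factor $\frac12$ in Theorem 8(b) is optimal, even among certificates designed for the dataset at hand.

**Corollary 10.** *For every $\theta>\frac12$, there are $\delta,c>0$ and datasets $X_k$ for which the following holds as $k\to\infty$, with $K:=\lfloor k^{1+\delta}\rfloor$. We have $\operatorname{IP}(X_k,K)\ge c\operatorname{diam}(X_k)^2>0$, and every $(s,\epsilon)$-certificate with $s\le k^{1/2+\delta}$ satisfies*
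$$\mathbb P\{B\ge\theta\operatorname{IP}(X_k,K)\}\le\epsilon+o(1)\quad\text{on }X_k .$$

These results also show the cost of near-sharpness. For small $\zeta>0$, consider the number of points needed to certify the fraction $1-\zeta$ on $\gamma$, for the least favorable $D$. By Theorem 4(c) with $d=\lceil16\delta^{-1}\log k\rceil$ and by Theorem 9(a), it lies between $k^{1-O(\zeta)}$ and $k^{1-\Omega(\zeta/\log(1/\zeta))}$.

## 6 Discussion

A sketch that is far too small to be clustered can still certify a lower bound on the $k$-means value. We identified the smallest useful sketch size, the optimal rate for Gaussian mixtures when $s\le k^{1-\delta}$, and the exact power of $O(\sqrt k)$ points on a Gaussian.

Several questions remain. Our constant $c_0$ is very small, while the only obstruction we prove is at $\frac12$. We do not know whether the factor $\frac12$ relative to the SDP value is optimal. The two exponents at the end of Section 5 differ by a factor of $\log(1/\zeta)$ in their distance from $1$. Finally, the hint in Theorem 8 comes from a convex program on the full dataset. It would be useful to know, in theory and in experiments, how well hints read off from a $k$-means++ solution perform on data that is not separated.

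## 7 Proof of Theorem 8

The case $\operatorname{diam}(X)=0$ is trivial, so rescale to $\operatorname{diam}(X)=1$. Let $\mu$ be the empirical distribution of $X$, and let $x,y\sim\mu$ be independent. Over symmetric functions $Z\ge0$ on pairs of data points, define
$$F:=\min\Big\{\mathbb E[Z(x,y)\operatorname{var}(x,y)]:\ \mathbb E_yZ(x,y)=1\text{ for all }x,\ \ \mathbb EZ(x,y)^2\le k\Big\}.$$
Fix a minimizer $Z$ and put $w(x):=\mathbb E_yZ(x,y)^2$, so that $\mathbb Ew\le k$. We first find a hint with value $F$, and then we bound $F$ from below in three ways.

**Lemma 11.** *There is a spread hint with $b=1$ and $\operatorname{val}(\alpha)=F$.*

*Proof.* If $F=0$, take $\alpha=0$. Suppose $F>0$. Since $Z\equiv1$ is strictly feasible, there are Lagrange multipliers $\alpha(x)$ and $\lambda\ge0$ such that $Z$ minimizes
$$\mathbb E\Big[Z\Big(\operatorname{var}(x,y)-\frac{\alpha(x)+\alpha(y)}2\Big)\Big]+\frac\lambda2\mathbb EZ^2$$
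over symmetric $Z\ge0$. Without the quadratic constraint, a diagonal $Z$ would attain the value zero in the definition of $F$. Hence $\lambda>0$ and $\mathbb EZ^2=k$. Pointwise minimization gives $Z=h/\lambda$, and so
$$\mathbb E_yh(x,y)=\lambda,\qquad\mathbb Eh^2=\lambda^2k,\qquad F=\mathbb E\alpha-\lambda k=\operatorname{val}(\alpha).$$

It remains to bound $\alpha$. We have $\mathbb E\alpha\ge\lambda k\ge2\lambda$ and
$$\lambda=\mathbb E_yh(x,y)\ge\tfrac12\big(\alpha(x)+\mathbb E\alpha-1\big).$$
Thus $\alpha(x)\le1$, and in turn $\lambda\le1/k$. Every $x$ has some $y$ with $h(x,y)>0$, so $\alpha(x)>-\alpha(y)\ge-1$. Finally, $h\le1$ gives $\mathbb E_yh^2\le\lambda\le1/k$. Extend $\alpha$ by zero to $\mathbb R^d$. ∎

*Proof of Theorem 8(a).* The matrix $M_{il}:=Z(x_i,x_l)/n$ is symmetric and stochastic, with $\operatorname{tr}M^2\le k$. View $X$ as a $d\times n$ matrix. Every symmetric stochastic $W$ satisfies
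$$\tfrac1{2n}\operatorname{tr}(D_XW)=\tfrac1n\operatorname{tr}\big(X(I-W)X^\top\big).$$
This equals $F$ at $W=M$. Since $I-M^2\preceq2(I-M)$, it is at most $2F$ at $W=M^2$. The matrix $M^2$ is nonnegative, stochastic and positive semidefinite. Mixing it with $I$ raises its trace to $k$ without increasing the objective. Hence $\operatorname{SDP}(X,k)\le2F$. ∎

*Proof of Theorem 8(b).* Let $C$ consist of $K$ independent draws from $\mu$. Fix $x$ and $t\in[0,1]$, and put
$$S:=\{y:\|x-y\|^2\le t\},\qquad q:=\mathbb E_y[Z(x,y)1_S(y)],\qquad R:=K/w(x).$$
Cauchy–Schwarz gives $\mu(S)\ge q^2/w(x)$. So $C$ misses $S$ with probability at most $1/(1+Rq^2)$. This is at most $1-q+1/R$, since $Rq^2-q\ge-1/(4R)$ implies
$$(1-q+1/R)(1+Rq^2)=1+(1-q)(Rq^2-q)+1/R\ge1 .$$
Integrating over $t$ gives
$$\mathbb E_C\operatorname{dist}(x,C)^2\le\mathbb E_y\big[Z(x,y)\|x-y\|^2\big]+w(x)/K.$$
Average over $x$ to get $\operatorname{IP}(X,K)\le2F+k/K$. ∎

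For (c), we may use only $k$ centers. Given $\lambda>0$, define $r(x)>0$ by
$$\int\big(r(x)^2-\|x-y\|^2\big)_+\,d\mu(y)=\lambda.\tag{2}$$
Equivalently,
$$r(x)^2=\min_{\mu(S)>0}\frac1{\mu(S)}\Big(\lambda+\int_S\|x-y\|^2d\mu(y)\Big).$$
By Minkowski's inequality, $r$ is $1$-Lipschitz. In the next lemma, it is essential that $\lambda|C|$ has coefficient exactly one.

**Lemma 12.** *Put $A:=300$ and $c:=(A+1)^{-2}$. There is a nonempty set $C$ of data points such that*
$$\lambda|C|+c\,\mathbb E\operatorname{dist}(x,C)^2\le\mathbb Er(x)^2 .$$

*Proof.* Scan the data points in increasing order of $r$. Select $x$ unless a previously selected point lies within distance $Ar(x)$. Then every data point $y$ has a selected point $x'$ with $r(x')\le r(y)$ and $\|y-x'\|\le Ar(y)$. Also, the closed balls $N_x$ of radius $2r(x)$ about the selected points are disjoint.

For every selected $x$ and every data point $y$, we have
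$$r(y)\ge r(x)-\|x-y\|/A.\tag{3}$$
Indeed, if $r(y)<r(x)$, then $x'$ was selected before $x$, and so $Ar(x)<\|x-x'\|\le\|x-y\|+Ar(y)$.

We claim that each selected $x$ has a data point $z$ with $\|z-x\|\le r(x)$ and
$$\int_{N_x}r^2\,d\mu\ge\lambda+c\int_{N_x}\|y-z\|^2d\mu(y).\tag{4}$$
Let $C$ consist of these points $z$. Every data point $y$ satisfies $\operatorname{dist}(y,C)\le(A+1)r(y)$. Using this outside the balls and (4) inside them proves the lemma.

To prove (4), rescale so that $r(x)=1$, and write $u:=\|y-x\|$. Split $N_x$ into $S:=\{u\le\frac13\}$ and $T:=\{\frac13<u\le2\}$. By (3), we have $r(y)^2\ge1-2u/A$ on $N_x$. Let $\sigma$ be the mean of $u$ over $S$.

*Case 1: $\sigma\ge4/A$.* Then $\int_Su^2\ge\frac4A\int_Su$. By (2) at $x$,
$$\int_{N_x}r^2\,d\mu-\lambda\ge\int_{N_x}\Big(\min\{1,u^2\}-\frac{2u}A\Big)d\mu\ge\frac12\int_Su^2d\mu+\Big(\frac19-\frac4A\Big)\mu(T).$$
This gives (4) with $z=x$.

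*Case 2: $\sigma<4/A$.* Draw $z$ from $\mu$ conditioned on $S$, and put $t:=\|z-x\|\le\frac13$. For $y\in S$, we have $\|y-z\|\le\frac23\le r(z)$. For $y\notin S$,
$$r(z)^2-\|y-z\|^2\le(1+t)^2-(u-t)^2=1-u^2+2t(1+u).$$
The right-hand side is negative when $u>2$, and it is at most $(1-u^2)_++6t$ on $T$. Averaging (2) over the random point $z$ therefore gives
$$\lambda\le\int_Sr^2d\mu-\mathbb E_z\int_S\|y-z\|^2d\mu(y)+\int_T\Big((1-u^2)_++\frac{24}A\Big)d\mu .$$
On $T$, we have $r^2\ge1-4/A$ and $(1-u^2)_+\le\frac89$. Hence
$$\int_{N_x}r^2d\mu-\lambda\ge\mathbb E_z\int_S\|y-z\|^2d\mu(y)+\Big(\frac19-\frac{28}A\Big)\mu(T).$$
Since $\|y-z\|^2\le9$ on $T$ and $\frac19-\frac{28}A\ge9c$, some $z$ satisfies (4). ∎

*Proof of Theorem 8(c).* By (2), we have $\mathbb E_y(r(x)^2-\|x-y\|^2)_+^2\le\lambda r(x)^2$. Cauchy–Schwarz then gives
$$r(x)^2-\mathbb E_y\big[Z(x,y)\|x-y\|^2\big]\le\sqrt{w(x)\lambda r(x)^2}\le\tfrac12\big(\lambda w(x)+r(x)^2\big).$$
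Averaging yields $\mathbb Er^2\le4F+\lambda k$. By Lemma 12,
$$\min_{m\in[n]}\big(c\operatorname{IP}(X,m)+\lambda(m-k)\big)\le4F\qquad\text{for every }\lambda>0 .$$
By linear programming duality, there is a random $m$, taking at most two values, with $\mathbb Em\le k$ and $\mathbb E\operatorname{IP}(X,m)\le4F/c$. If $\mathbb P\{m\le k\}\ge\frac12$, then $\operatorname{IP}(X,k)\le8F/c$.

Otherwise, $m=m_1<k$ with probability $p<\frac12$, and $m=m_2>k$ with probability $1-p$. We round as in [12]. Let $C_1$ and $C_2$ be optimal center sets of sizes $m_1$ and $m_2$. Keep $m_1$ centers of $C_2$, including a nearest one to each center of $C_1$. Also keep $k-m_1$ of the other centers of $C_2$, chosen uniformly at random. Each center is discarded with probability at most $(m_2-k)/(m_2-m_1)\le p$.

A point at distances $d_1$ and $d_2$ from $C_1$ and $C_2$ always has a kept center within $2d_1+d_2$. Its expected cost is therefore at most
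$$(1-p)d_2^2+p(2d_1+d_2)^2\le6\big(pd_1^2+(1-p)d_2^2\big).$$
Thus $\operatorname{IP}(X,k)\le24F/c$, and we may take $c_0:=c/24$. ∎

## 8 Proof of Theorems 4(c) and 9 and Corollary 10

We hide a good clustering in data that resembles $\gamma$. Fix $\rho\in(0,1)$, draw $\omega_1,\dots,\omega_k$ independently from $\gamma$, and put
$$\nu:=\frac1k\sum_{a\in[k]}\mathsf N\big(\sqrt\rho\,\omega_a,(1-\rho)I_d\big).$$
Then $\operatorname{IP}(\nu,k)\le(1-\rho)d$. Let $P_\rho$ be the law of a sketch of $\nu$, averaged over the $\omega_a$. By Lemma 1, every certificate run on $\gamma$ satisfies
$$\mathbb P\{B>(1-\rho)d\}\le\epsilon+\operatorname{TV}(P_\rho,\gamma^{\otimes s}).\tag{5}$$

The mixture labels partition $[s]$ into *blocks*. The number $m_t$ of blocks of size $t$ satisfies $\mathbb Em_t\le s(s/k)^{t-1}$. Given these numbers, the partition is uniform. Given the partition, the blocks are independent.

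A block of size $t$ has the centered Gaussian law $Q_t$ with covariance $(I+\rho A_t)\otimes I_d$, where $A_t:=11^\top-I\in\mathbb R^{t\times t}$. Let $\Lambda_t$ be its density with respect to $\gamma^{\otimes t}$. Diagonalizing $A_t$ gives
$$\log\Lambda_t=E_t+\kappa_t\Big(\frac{1-\rho}t\sum_{i\in[t]}\|y_i\|^2-\operatorname{var}(y_1,\dots,y_t)\Big),\tag{6}$$
where
$$E_t:=-\frac d2\log\big((1-\rho)^{t-1}(1+(t-1)\rho)\big),\qquad\kappa_t:=\frac{t(t-1)\rho}{2(1-\rho)(1+(t-1)\rho)} .$$
When $(t-1)\rho<1$, a Gaussian integral gives
$$\|\Lambda_t\|_2^2=\det(I-\rho^2A_t^2)^{-d/2},\tag{7}$$
where the norm is that of $L^2(\gamma^{\otimes t})$.

**Lemma 13.** *Let $Q$ be an exchangeable law of $t\ge2$ points, each with marginal $\gamma$. Suppose that for $2\le u\le t$, the density of $u$ of these points with respect to $\gamma^{\otimes u}$ has squared $L^2$ norm at most $W^u$. Among $N$ positions, choose $m$ disjoint blocks of size $t$ uniformly at random. Fill the blocks independently from $Q$, and the other positions independently from $\gamma$. The resulting law is within $\Gamma_tWm/N$ of $\gamma^{\otimes N}$ in total variation, where $\Gamma_t:=2^{t+2}et$.*

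*Proof.* A placement of the blocks is an injection from the set of *slots* $[m]\times[t]$ into $[N]$. The quantity $1+\chi^2$ is the average, over two independent placements, of the integral of the product of their densities.

Fix the two placements. If a position belongs to only one block among both placements, integrate it out. If a block has only one position left, its density equals $1$, so delete the block. Repeat until neither step applies. Some number $v$ of positions remain. Each is used by both placements, and each remaining block contains at least two of them. By Cauchy–Schwarz, the integral is at most $W^{v/2}W^{v/2}=W^v$.

Either $v=0$ or $2\le v\le mt$. In the latter case, the remaining slots of each placement lie in at most $v/2$ blocks. The number of such sets of slots is at most
$$2^{tv/2}\sum_{i\le v/2}\binom{m}i\le\big(2^{t+1}emt/v\big)^{v/2}.$$
Two given sets of $v$ slots, one from each placement, occupy the same positions with probability $1/\binom Nv\le(v/N)^v$. Hence
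$$\chi^2\le\sum_{v\ge2}q^v,\qquad q:=2^{t+1}etWm/N .$$
If $q\le\frac12$, then $\operatorname{TV}\le\sqrt{\chi^2}\le2q$. If $q>\frac12$, this bound is trivial. ∎

*Proof of Theorem 4(c).* Put $\rho:=\sqrt{\delta\log k/d}\le\delta/4$ and $J:=\lfloor1/\delta\rfloor$. A block of size greater than $J$ occurs with probability at most $s^{J+1}/k^J=o(1)$. Markov's inequality gives $\mathbb P\{m_1<s/2\}\le2s/k=o(1)$. Condition on block counts for which neither event occurs.

For $u\le t\le J$, we have $\rho\|A_u\|_{2\to2}\le\frac14$ and $\operatorname{tr}A_u^2=u(u-1)$. So (7) gives
$$\|\Lambda_u\|_2^2\le\exp\big(\tfrac23d\rho^2u(u-1)\big)\le W_t^u,\qquad W_t:=k^{2\delta(t-1)/3}.$$
For $t=2,\dots,J$ in turn, replace the blocks of size $t$ by independent draws from $\gamma$. At each step, condition on the positions and values of the larger blocks, and apply Lemma 13 to the remaining $N\ge s/2$ positions. Averaging over the block counts gives
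$$\operatorname{TV}(P_\rho,\gamma^{\otimes s})\le o(1)+\sum_{t=2}^J2\Gamma_tW_t(s/k)^{t-1}=o(1).$$

Combine (5) with Lemma 5 for $\mu_0=\mu_1=\gamma$ and $\tau=\sqrt k/(3s)$. With probability $\ge\frac89-2\epsilon-o(1)$, we get $B\le(1-\max\{\tau,\rho\})d$. Meanwhile, Proposition 2 and our assumption on $d$ give
$$\operatorname{IP}(\gamma,k)\ge d-2\log k\ge(1-\rho/2)d .$$
Therefore $B\le(1-\frac12\max\{\tau,\rho\})\operatorname{IP}(\gamma,k)$. ∎

*Proof of Theorem 9(a).* Under either hypothesis, the inequality
$$(1-\rho)^{j-1}(1+(j-1)\rho)<D^{j-1}$$
holds at $1-\rho=\theta D$. By continuity, we may fix $\rho$ with $1-\rho>\theta D$ for which it still holds. Then $e^{-E_j}\le k^{-(j-1)-\Omega(1)}$.

Take the hint $\alpha(x):=(1-\rho)\min\{\|x\|^2,d\}$ with $b=d$, and take $s:=\lceil Rk^{1-1/j}\rceil$ for a constant $R$. By (6), $h(y_T)>0$ implies $\Lambda_j(y_T)>e^{E_j}$. Markov's inequality and a union bound give $\mathbb P\{H>0\}\le s^je^{-E_j}=o(1)$. The sample mean of $\alpha$ is $(1-\rho-o(1))d$ with probability $1-o(1)$. In these events,
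$$B_\alpha\ge\big(1-\rho-O(1/R)-o(1)\big)d .$$
Choose $R$ large and apply Proposition 2. ∎

*Proof of Theorem 9(b).* Since $1-\theta^\star(D)D=\sqrt{1-D}$, we may fix $\rho$ with $1-\theta D<\rho<\sqrt{1-D}$. Then $E_2\le(1-4\xi)\log k$ for some $\xi>0$ and all large $k$.

The norm (7) is dominated by atypical pairs, so we truncate at $M:=k^{1-2\xi}$. By (6), under $Q_2$, the variable $\log\Lambda_2-E_2$ is a sum of $d\asymp\log k$ independent copies of a fixed centered subexponential variable. Bernstein's inequality gives $Q_2\{\Lambda_2>M\}\le k^{-\xi'}$ for some $\xi'>0$. Define
$$g(x):=\int(\Lambda_2(x,y)-M)_+\,d\gamma(y),\qquad\beta:=\int g\,d\gamma\le k^{-\xi'},$$
$$\Lambda'(x,y):=\min\{\Lambda_2(x,y),M\}+\frac{g(x)g(y)}\beta .$$
Then $\Lambda'$ is the density of an exchangeable pair with marginals $\gamma$, and its law is within $\beta$ of $Q_2$ in total variation. Since $0\le g\le1$, we have $\|\Lambda'\|_2\le\sqrt M+1$.

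With probability $\ge1-s^3/k^2$, all blocks have size at most two. Replace $\Lambda_2$ by $\Lambda'$ in each block of size two, and apply Lemma 13 with $W=\sqrt M+1$. This gives
$$\operatorname{TV}(P_\rho,\gamma^{\otimes s})\le\frac{s^3}{k^2}+\frac{s^2}k\,k^{-\xi'}+\Gamma_2\big(k^{1/2-\xi}+1\big)\frac sk .\tag{8}$$
The right-hand side is $o(1)$ when $s\le k^{1/2+\delta}$ and $\delta<\min\{\frac16,\frac{\xi'}2,\xi\}$. Since $1-\rho<\theta D$, the result follows from (5) and Proposition 2. ∎

*Proof of Corollary 10.* We may assume $\theta<1$. Choose $D$ with $\theta^\star(D)<\theta$, and choose $d$ with $k^{-2/d}\to D$. Take $\rho$ and $\delta$ from the previous proof, and decrease $\delta$ until $1-\rho<\theta D^{1+\delta}$.

Let $\phi$ project $\mathbb R^d$ onto the ball of radius $\sqrt d$ and then round to a finite $1$-net of that ball. Since $\mathbb E_\gamma\|\phi(x)-x\|^2=O(1)$, Proposition 2 gives
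$$\operatorname{IP}(\phi_*\gamma,K)\ge(D^{1+\delta}-o(1))d .$$
Since the projection is $1$-Lipschitz, every realization of $\nu$ satisfies
$$\operatorname{IP}(\phi_*\nu,k)\le\big(\sqrt{(1-\rho)d}+1\big)^2=(1-\rho+o(1))d .$$

Let $X_k$ be a dataset on the net whose empirical distribution is within $1/k$ of $\phi_*\gamma$ in total variation. Then $\operatorname{diam}(X_k)^2\le4d$ and $\operatorname{IP}(X_k,K)\ge(D^{1+\delta}-o(1))d$. Applying $\phi$ cannot increase total variation. So by (8), the law of a sketch of $X_k$ is within $o(1)$ of the averaged law of a sketch of $\phi_*\nu$. Applying Lemma 1 to $\phi_*\nu$ completes the proof. ∎
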